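# Relaxation Times of Gibbs Samplers for Size Dependent Exchangeable Random Partitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou, Favaro and Walker simulate the random partitions of a completely random measure mixed Poisson process with a Gibbs sampler, and leave open how long it must run. We show how far the choice of Lévy measure can speed this sampler up. For every Lévy measure, either all but a bounded expected number of the $n$ individuals lie in one cluster, or the relaxation time exceeds $c\sqrt n/\log^4 n$ sweeps for infinitely many $n$. For the generalized negative binomial process with fixed parameters, we find the exact order of the relaxation time, both for simulation and for extrapolation from any sample of at most half the population. The order changes form at discount $a=-1$, where simulation has relaxation time of order $\sqrt n\log n$. The exponent $1/2$ is therefore optimal. Examples with relaxation time $O(n^\varepsilon)$ show that the one-cluster exception is needed.

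## 1 Introduction

A population whose individuals fall into classes, such as the words of a text or the reads of a sequencing experiment, is summarized by its frequency of frequencies (FoF) vector. Zhou, Favaro and Walker (2017), cited below as ZFW, model this vector by mixing a Poisson process with a completely random measure. They call the resulting family of random partitions a cluster structure.

Their computations use a Gibbs sampler that reassigns one individual at a time. It serves both to simulate a population of size $n$ and to extrapolate to that population from a sample of size $m$. ZFW remark that the number of iterations needed is often unclear.

For the Chinese restaurant process the answer is classical: the sampler relaxes in order $n$ sweeps through the population. A cluster structure may have any Lévy measure, so one may hope that another choice does much better. We prove that $\sqrt n$ sweeps, up to logarithms, is the best rate that can hold for all large $n$, unless the population collapses into one cluster. This rate is attained within ZFW's generalized negative binomial process (gNBP), at a single value of the discount.

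Section 1.1 fixes notation. Section 2 states the general lower bound and discusses earlier work. Section 3 gives the relaxation times for the gNBP, Section 4 gives illustrations, and Section 5 concludes. The proofs are in Appendices A–C.

### 1.1 Notation and preliminaries

**Cluster structures.** Let $\gamma_0>0$, and let $\rho\ne0$ be a measure on $(0,\infty)$ with $\int\min(1,r)\rho(dr)<\infty$. Put
$$w_j=\gamma_0\int_0^\infty r^je^{-r}\rho(dr),\qquad \lambda_j=\frac{w_j}{j!},\qquad \Lambda=\sum_{j\ge1}\lambda_j<\infty .$$
Let $T$ be the total mass of the completely random measure with jump intensity $\gamma_0\rho$. By Corollary 3 of ZFW, a partition $\Pi$ of $[n]$ with cluster sizes $n_1,\dots,n_l$ has probability
$$\pi_n(\Pi)=\frac{1}{n!Z_n}\prod_{k=1}^l w_{n_k},\qquad Z_n=\frac{e^\Lambda\,\mathbb E[e^{-T}T^n]}{n!}.\tag{1}$$
We write $z_i$ for the cluster of individual $i$ and $M_j$ for the number of clusters of size $j$. The FoF vector is $\mathcal M=(M_j)_j$.

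**Constants.** The positive constants $c,C$ may change from line to line, and $x\asymp y$ means $cy\le x\le Cy$. Unless called absolute, constants may depend on $(\gamma_0,\rho)$. They never depend on $n$, $m$ or the observed sample. The rising factorial is $(x)_j$.

## 2 Gibbs sampling of cluster structures

### 2.1 Structure of the sampler

The update $P_i$ redraws $z_i$ given the partition of the other individuals. By Corollary 5 of ZFW, individual $i$ joins a cluster with $j$ other members with weight $w_{j+1}/w_j$, and opens a cluster with weight $w_1$.

Fix an observed partition of $[m]$, where $0\le m<n$, and condition $\pi_n$ on it. The sampler applies $P_i$ with $i$ uniform on $\{m+1,\dots,n\}$, and a sweep consists of $n-m$ updates. The relaxation time, or inverse spectral gap, measured in sweeps is
$$\tau_{m,n}=\sup_{f\text{ nonconstant}}\frac{\operatorname{Var}f}{\mathcal E(f)},\qquad \mathcal E(f)=\sum_{i>m}\mathbb E(f-P_if)^2.\tag{2}$$
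We write $\tau_n=\tau_{0,n}$. The total variation mixing time is at least $(\tau_{m,n}-1)\log2$ sweeps (Levin and Peres, 2017, Theorem 12.5).

Lower bounds on (2) also apply when a sweep visits each unobserved individual once, in a fixed or independently randomized order. We recall the argument from Kwon (2026). Number the updates in their order of use, and put $f_0=f$, $f_i=P_if_{i-1}$ and $\Delta=\langle f,f-f_{n-m}\rangle$. Then
$$\Delta=\sum_i\langle f-P_if,f_{i-1}-f_i\rangle\le \mathcal E(f)^{1/2}\big(\|f\|^2-\|f_{n-m}\|^2\big)^{1/2}\le\big(2\mathcal E(f)\Delta\big)^{1/2}.$$
Hence the maximizer in (2) has autocorrelation at least $1-2/\tau_{m,n}$ across any such sweep.

### 2.2 Properties of the sampler

The main result needs no regularity of $\rho$, which may be atomic, lacunary or oscillating.

**Theorem 1 (Square-Root Lower Bound).** *There is an absolute constant $c_0>0$ such that every cluster structure satisfies at least one of the following:*

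1. $\sup_n\mathbb E[\,n-\max_kn_k\,]<\infty$;
2. $\tau_n>c_0\sqrt n/\log^4n$ *for infinitely many $n$.*

*This remains true if the supremum in (2) is restricted to linear FoF statistics $\sum_j\phi_jM_j$.*

The proof shows that a faster sampler would make certain cluster sizes near $\sqrt n$ extremely rare. Clusters can then almost never grow past these sizes, so the number of larger clusters must be nearly deterministic and the same for all large $n$. Deleting a cluster shows that this number is zero or one. If it is one, the first alternative holds. If it is zero, there are about $\sqrt n$ clusters or more, and their number fluctuates too much for the sampler to follow.

### 2.3 Related work

The closest sharp results concern size independent models. Khare and Zhou (2009) analyze Pólya urn chains with a fixed number of colours through their polynomial eigenfunctions. Petrov (2009) obtains a diffusion limit for the up/down chains of the Pitman–Yor process. Ascolani, Manildo and Zanella (2026) derive a Wright–Fisher limit for the Gibbs sampler under a finite mixture prior. In each case the time scale is $n^2$ updates, or $n$ sweeps. The case $a=0$ of Theorem 2 belongs to this classical theory and is included for completeness. We know of no earlier bound valid for all Lévy measures, and no earlier determination of the order for the gNBP with $a\neq0$.

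Several of our tools have precedents. Negative discounts are represented by mixtures of finite urns in Gnedin and Pitman (2006). Splitting a variance within and between levels is the decomposition method of Jerrum et al. (2004). Cañizo and Lods (2013) use Hardy inequalities in the cluster size for the linearized Becker–Döring equations. Deterministic analogues of the sampler are known as exchange-driven growth (Ben-Naim and Krapivsky, 2003).

## 3 Generalized negative binomial process

The gNBP has parameters $\gamma_0>0$, $a<1$ and $0<p<1$, and weights
$$w_j=\beta p^j(1-a)_{j-1},\qquad\beta=\gamma_0p^{-a}.$$
An individual joins a cluster with $j$ other members with weight $j-a$, and opens a cluster with weight $\beta$.

**Theorem 2 (Exact Orders).** *Fix $(\gamma_0,a,p)$ and put $s=\min\{n/m,\;n,\;n^{1/(1-a)}\}$, with $n/0=\infty$. Uniformly over $n\ge2$, $0\le m\le n/2$ and all observed partitions of $[m]$,*
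$$\tau_{m,n}\asymp\begin{cases}s,&-1<a<1,\\ s\log s,&a=-1,\\ s^{-a},&a<-1.\end{cases}$$

**Table 1.** Order of the relaxation time for simulation, in sweeps.

| Discount | $\tau_n$ |
|---|---|
| $0\le a<1$ | $n$ |
| $-1<a<0$ | $n^{1/(1-a)}$ |
| $a=-1$ | $\sqrt n\log n$ |
| $a<-1$ | $n^{-a/(1-a)}$ |

The transition at $a=-1$ does not appear in the limit laws of ZFW's Table 1. It comes from a competition between two mechanisms. When $a<0$, there are about $s^{-a}$ unseen clusters, with sizes of order $s$. Their sizes relax in order $s$ sweeps. Their number needs at least order $s^{-a}$ sweeps, because a sweep opens only $O(1)$ clusters on average.

**Corollary 3 (Optimal Exponent).** *Among cluster structures whose expected number of clusters is unbounded, the minimum of $\limsup_n\log\tau_n/\log n$ is $1/2$. A gNBP attains it if and only if $a=-1$.*

This follows from Theorems 1 and 2, because $l\le1+n-\max_kn_k$, and because the number of clusters diverges when $a=-1$ (ZFW, Table 1).

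## 4 Illustrations

At a fixed sampling ratio and fixed parameters, Theorem 2 shows that the extrapolation sampler has relaxation time bounded in $n$. As the ratio decreases, the cost is linear in $n/m$ for $a>-1$ and superlinear for $a\le-1$, until it reaches the value in Table 1. For example, a sample of size $\sqrt n$ reduces the order from $n$ to $\sqrt n$ when $a=1/2$, but leaves it at $n^{2/3}$ when $a=-2$.

The next example shows that the first alternative in Theorem 1 cannot be removed.

**Proposition 4 (Fast Collapse).** *Let $0<\xi<1$, and let $S$ be positive stable with $\mathbb Ee^{-xS}=e^{-x^\xi}$. Take $\gamma_0=1$ and*
$$\rho(dr)=\mathbb E\big[e^S\exp\{-r(e^S-1)\}\big]\,dr .$$
*Then $\tau_n=O(n^{1-\xi}\log n)$.*

## 5 Conclusions

Changing the Lévy measure can lower the relaxation exponent from $1$ to $1/2$. It can lower it further only by collapsing the population into one cluster. A factor $\log^5n$ remains between Theorem 1 and the example $a=-1$, and we do not know the optimal power of the logarithm.

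Theorem 1 concerns simulation without an observed sample. Theorem 2 keeps the parameters fixed, so it does not cover the parameter updates used in ZFW's data analyses. Our upper bounds are for relaxation times, and the corresponding total variation mixing times remain open.

## A Proof of the general lower bound

Let $\mathbb E_n$ denote expectation under $\pi_n$, and put $\mu_j=\mu_j(n)=\mathbb E_nM_j$. Let $\mathcal M^{-k}$ be the FoF vector after deleting cluster $k$. The product form (1) gives, for any function $g$,
$$\mathbb E_n\sum_kg(n_k,\mathcal M^{-k})=\sum_j\mu_j(n)\,\mathbb E_{n-j}\,g(j,\mathcal M),\qquad \mu_j(n)=\lambda_j\frac{Z_{n-j}}{Z_n}.\tag{A.1}$$
Here $Z$ vanishes at negative indices. For $f_\phi=\sum_j\phi_jM_j$, with $\phi_0=0$, it follows that
$$\operatorname{Var}f_\phi=\sum_j\mu_j\phi_j^2+\sum_{i,j}\phi_i\phi_j\lambda_i\lambda_j\frac{Z_{n-i-j}}{Z_n}-\Big(\sum_j\mu_j\phi_j\Big)^2.\tag{A.2}$$
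Deleting an individual from a cluster of size $j$ lowers $f_\phi$ by $\phi_j-\phi_{j-1}$. Since conditional expectation minimizes mean squared error,
$$\mathcal E(f_\phi)\le\sum_jj\mu_j(\phi_j-\phi_{j-1})^2.\tag{A.3}$$

**Lemma 5 (Changing the Population Size).**

(i) *If $j\le n\le n'$, then $\mu_j(n')\le\mu_j(n)\exp\{j(n'-n)/(n-j+1)\}$.*

(ii) *For fixed $j$, $\mu_j(n)=O(\log^jn)$.*

(iii) *If $\Pi^+$ is $\Pi$ with the singleton $\{n+1\}$ added, then $\pi_{n+1}(\Pi^+)\ge cn^{-2}\pi_n(\Pi)$.*

*Proof.* By (1), $B_n=n!Z_n$ is a moment sequence, hence log-convex. Thus $B_{n-j}/B_n$ is nonincreasing in $n$. Part (i) follows from
$$\mu_j(n)=\lambda_j\,n(n-1)\cdots(n-j+1)\,B_{n-j}/B_n .$$

Put $x=Z_{n-1}/Z_n$. Log-convexity gives $B_{n-j}/B_n\ge(x/n)^j$. Also $w_j\ge c^j$, because $\rho\ne0$. Therefore $n\ge\mu_j(n)\ge(cx/2j)^j$ for $j\le n/2$. Taking $j=\lceil\log n\rceil$ gives $x=O(\log n)$, and (ii) follows from (A.1).

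Finally, $B_n\ge w_1^n$ and $B_{2n}\le e^\Lambda(2n)!$, so $B_{n+1}/B_n\le(B_{2n}/B_n)^{1/n}\le Cn^2$. The ratio of the probabilities in (iii) is $w_1B_n/B_{n+1}$. ∎

**Lemma 6 (Rare Sizes).** *There are absolute constants $c_0,n_0$ with the following property. Let $n\ge n_0$, and let $J\in[\sqrt n/3,3\sqrt n]$ be an integer. If $\mu_j(n)\ge n^{-10}$ for all integers $j\in[J,2J]$, then $\tau_n>c_0\sqrt n/\log^4n$.*

*Proof.* All constants in this proof are absolute. We show that the last two terms of (A.2) are negligible on a subspace of codimension $O(\log n)$, and then find a slowly varying $\phi$ in that subspace.

*Polynomial approximation.* Extend $Z_y=e^\Lambda\mathbb E[e^{-T}T^y]/\Gamma(y+1)$ analytically to $\Re y>0$. Put
$$x=\lambda_J^{-1/J},\qquad\psi(u)=x^{-u}Z_{n-u}/Z_n,\qquad\nu_j=\lambda_jx^j.$$
Then $\psi(0)=1$, $\psi(J)=\mu_J\ge n^{-10}$, and
$$\psi(6J)=\mathbb E_n[M_J(M_J-1)\cdots(M_J-5)]\le n^6 .$$
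Moments are log-convex and $(\log\Gamma)''(y+1)\le1/y$. Hence $\log\psi(u)+u^2/n$ is convex on $[0,6J]$. It follows that $\psi\le Cn^6$ on $[0,6J]$ and $\psi\ge cn^{-20}$ on $[J,2J]$. In particular, $\nu_j=\mu_j/\psi(j)\le Cn^{21}$ on $[J,2J]$.

For $y>0$, the product formula for the gamma function gives
$$\frac{\Gamma(y+1)^2}{|\Gamma(y+1+\mathrm iv)|^2}=\prod_{k\ge1}\Big(1+\frac{v^2}{(y+k)^2}\Big)\le e^{v^2/y}.$$
Thus $|\psi(u)|\le C\psi(\Re u)\le Cn^6$ on the disc $|u-3J|\le3J$. Let $D=\lceil60\log n\rceil$. By Cauchy's estimate, the Taylor polynomial of degree $D-1$ at $3J$ approximates $\psi$ on $[2J,4J]$ within $Cn^63^{-D}$.

Suppose that $\phi$ is supported on $[J,2J]$, has $\max|\phi_j|=1$, and satisfies the $D+1$ linear conditions
$$\sum_j\mu_j\phi_j=0,\qquad\sum_j\nu_j\,j^r\phi_j=0\quad(0\le r<D).\tag{A.4}$$
The double sum in (A.2) equals $\sum_{i,j}\phi_i\phi_j\nu_i\nu_j\psi(i+j)$. The Taylor polynomial contributes zero to it, and the remainder contributes at most $Cn^{50}3^{-D}=o(n^{-10})$ in absolute value. Since $\sum_j\mu_j\phi_j^2\ge n^{-10}$,
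$$\operatorname{Var}f_\phi\ge\tfrac12\sum_j\mu_j\phi_j^2.\tag{A.5}$$

*Test functions.* Put $H=\lceil11\log_2n\rceil$ and $\ell=\lfloor J/((D+2)(2H+1))\rfloor$. Choose $D+2$ disjoint integer intervals $[y-H\ell,y+H\ell]$ in $[J,2J]$. Within each, let $I_r=[y-r\ell,y+r\ell]$.

The masses $\mu(I_r)=\sum_{j\in I_r}\mu_j$ lie between $n^{-10}$ and $n$, so some $r<H$ has $\mu(I_{r+1})\le2\mu(I_r)$. Let $\phi$ equal one on $I_r$, decrease linearly to zero at the endpoints of $I_{r+1}$, and vanish elsewhere. Then
$$\sum_jj\mu_j(\phi_j-\phi_{j-1})^2\le\frac{2J}{\ell^2}\mu(I_{r+1})\le\frac{4J}{\ell^2}\sum_j\mu_j\phi_j^2 .$$
The intervals are disjoint, so the inequality between the outer terms holds for every linear combination of these $D+2$ functions. Some nonzero combination satisfies (A.4). Now (A.3) and (A.5) give $\tau_n\ge\ell^2/(8J)\ge c\sqrt n/\log^4n$. ∎

*Proof of Theorem 1.* Suppose that $\tau_n\le c_0\sqrt n/\log^4n$ for all large $n$. We derive the first alternative. Only linear FoF statistics are used as test functions, here and in Lemma 6.

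*Step 1: the number of large clusters is constant.* Apply Lemma 6 with $J=\lfloor\sqrt n/2\rfloor$ and with $J=\lfloor2\sqrt n\rfloor+1$. This gives integers
$$2\le u\le\sqrt n,\qquad2\sqrt n<v\le6\sqrt n,\qquad\mu_u(n),\,\mu_v(n)<n^{-10}.$$
Let $l_{\ge j}$ count the clusters of size at least $j$. For $j\in\{u,v\}$ and $n\le n'\le n+v$, (A.3) and Lemma 5(i) give
$$\operatorname{Var}_{n'}l_{\ge j}\le\tau_{n'}\,j\,\mu_j(n')=O(n^{-9}).$$
Thus $l_{\ge j}$ takes a single value with $\pi_{n'}$-probability $1-O(n^{-9})$. Adding a singleton does not change $l_{\ge j}$. By Lemma 5(iii), that value has $\pi_{n'+1}$-probability at least $cn^{-2}$, so it is the same for all these $n'$.

The number of clusters with size in $[u,v)$ therefore equals one integer $h$, with probability $1-O(n^{-9})$, under each of these laws. Apply (A.1) at population size $n+v$. Let $g$ indicate that the deleted cluster has size in $[u,v)$ and that $h-1$ such clusters remain. The right side is $O(n^{-8})$. If $h\ge1$, the left side is at least $1-o(1)$. Hence $h=0$.

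Consequently there is an integer $k_n$ such that the event
$$\mathcal G_n=\{\text{exactly }k_n\text{ clusters have size}\ge\sqrt n,\text{ and each of them has size}>2\sqrt n\}$$
has probability $1-O(n^{-9})$. Adding a singleton to a partition in $\mathcal G_n$ leaves exactly $k_n$ clusters of size at least $\sqrt{n+1}$. By Lemma 5(iii), $k_n$ equals a constant $k$ for all large $n$.

*Step 2: the case $k\ge1$.* Apply (A.1), with $g$ indicating that $\sqrt n\le j\le n/2$ and that exactly $k-1$ clusters of size at least $\sqrt n$ remain. The latter event is disjoint from $\mathcal G_{n-j}$, because $2\sqrt{n-j}>\sqrt n$. The right side is thus $O(n^{-8})$. With probability $1-O(n^{-8})$, then, all $k$ large clusters exceed $n/2$. In particular, $k=1$.

Put $Q_j(n)=\mathbb E_n[M_j(M_j-1)]$. Deleting a cluster larger than $n/2$ does not change $M_j(M_j-1)$, and $\sum_{i>n/2}\mu_i(n)\le1$. So (A.1) gives, for all $j$ and $n$,
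$$Q_j(n)\le Cn^{-6}+\max_{n'<n/2}Q_j(n').$$
Since $Q_j(n')=0$ for $n'<2j$, iteration yields $Q_j(n)\le Cj^{-6}$. For $j\le\sqrt n$, Lemma 5(i) gives
$$\mu_j(n)^2\le C\mu_j(n)\mu_j(n-j)=CQ_j(n).$$
Hence $\mu_j(n)\le Cj^{-3}$, and
$$\mathbb E_n[n-\max_in_i]\le\sum_{j<\sqrt n}j\mu_j(n)+n\,\pi_n(\mathcal G_n^c)=O(1).$$

*Step 3: the case $k=0$ is impossible.* Put $L(n)=\mathbb E_nl$ and $V(n)=\operatorname{Var}_nl$. If $k=0$, then for large $n$,
$$L(n)\ge\tfrac34\sqrt n,\qquad\sum_{j\ge\sqrt n}\mu_j(n)=O(n^{-8}).$$
By (A.3) and Lemma 5(ii), $V(n)\le\tau_n\mu_1(n)=o(\sqrt n)$. By (A.1),
$$L(n)(L(n)-1)+V(n)=\sum_j\mu_j(n)L(n-j).\tag{A.6}$$

Fix a large integer $n_*$, and put $\varepsilon=1/(4\sqrt{2n_*})$ and $G(n)=\varepsilon n+\sqrt n/2$. Then $L\ge G$ on $[n_*,2n_*]$. We extend this inequality by induction to $n>2n_*$. For $j<\sqrt n$, the induction hypothesis gives
$$L(n-j)\ge G(n-j)\ge G(n)-j\Big(\varepsilon+\frac1{3\sqrt n}\Big).$$
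Since $\sum_jj\mu_j=n$, the right side of (A.6) is at least
$$G(n)L(n)-\varepsilon n-\frac{\sqrt n}3-O(n^{-7})=G(n)(L(n)-1)+\frac{\sqrt n}6-O(n^{-7}),$$
uniformly in $\varepsilon\le1$. For $n_*$ large enough, it follows that
$$(L(n)-G(n))(L(n)-1)\ge\sqrt n/6-V(n)-O(n^{-7})>0 .$$
This completes the induction, so $L(n)\ge\varepsilon n$ for all $n\ge n_*$.

On the other hand, Lemma 5(ii) gives $L(n)\le n/J+O(\log^Jn)$ for every fixed $J$. Thus $L(n)=o(n)$, a contradiction. ∎

## B Derivations for the generalized negative binomial process

### B.1 Common tools

We prove Theorem 2, assuming $1\le m\le n/2$ until Section B.5. Finitely many values of $n$ affect only the constants, so we take $n$ large. The indicator of $\{z_1=z_n\}$ is affected by at most two updates, which shows $\tau_{m,n}\ge1/2$. For lower bounds we may therefore also take $s$ large.

Call a cluster *old* if it meets $[m]$, and *new* otherwise. Let $N=n-m$. Give each old cluster an initial weight equal to its observed size minus $a$. The total $\alpha$ of these weights satisfies $\alpha\ge1-a$ and $\alpha\asymp m$. The factors $p^j$ cancel in (1), so we take $w_j=\beta(1-a)_{j-1}$ and $\lambda_j=w_j/j!\asymp j^{-1-a}$.

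From now on, $f_\phi$ and $\mu_j$ refer only to new clusters. Inequality (A.3) still holds, with the same proof.

The prediction weights of any individual sum to a quantity of order $n$. Hence $\mathcal E\asymp\mathcal D$, where $\mathcal D$ is the Dirichlet form of the reversible continuous-time chain in which each move has rate equal to its weight divided by $n$.

**Urn chains.** Colour $u$ individuals by a Pólya urn of total initial weight $\theta$. Let each individual copy the colour of each other individual at rate $1/n$, and draw from the initial colour distribution at rate $\theta/n$. This chain is reversible, and
$$\text{its spectral gap is at least }\theta/n.\tag{B.1}$$
Indeed, an ancestral line traced backwards meets a fresh draw at rate $\theta/n$. Two copies driven by the same events thus differ at time $x$ with probability at most $ue^{-\theta x/n}$. The argument also applies to the induced partition when the initial distribution has a nonatomic part.

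**Peeling.** Draw a colouring $y^0$ from the urn and independently order the individuals uniformly. Form $y^j$ by moving the first $j$ individuals to one extra class. This class is a uniform $j$-subset, and the remaining individuals follow the urn. Given $y^j$, we obtain $y^{j-1}$ by colouring a uniform member of the extra class according to the urn's prediction rule. In the chains below, these moves have total rate $j(u-j+\theta)/n$. We write
$$d_j=\mathbb E\big(f(y^j)-f(y^{j-1})\big)^2 .$$

**A recursion.** For nonnegative sequences,
$$S_0\le x_0\ \text{ and }\ hS_h\le CS_{h-1}+hx_h\ \ (h\ge1)\quad\Longrightarrow\quad\sum_hS_h\le e^C\sum_hx_h,\tag{B.2}$$
because $S_h\le\sum_{r\le h}x_rC^{h-r}/(h-r)!$.

### B.2 Zero discount

Here the sampler is an urn chain with $\theta=m+\beta$, so (B.1) gives $\tau_{m,n}\le Cn/m$. The number $X$ of individuals in new clusters has drift $(\beta N-(m+\beta)X)/n$. After centering it is an eigenfunction, which gives the matching lower bound.

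### B.3 Positive discount

*Upper bound.* Center $f$ conditionally on there being no new cluster. Let $S_h$ and $\mathcal D^{(h)}$ be the contributions to $\mathbb Ef^2$ and $\mathcal D(f)$ from partitions with $h$ new clusters. By (B.1), $S_0\le(n/\alpha)\mathcal D^{(0)}$.

Condition on the new clusters, supposing there are $h-1$ of them. The other $u$ unobserved individuals follow the urn on the old clusters. Apply peeling to this urn. The partitions with these new clusters and exactly one more, of size $j$, have total probability $\nu_j$ times that of the conditioning event, where
$$\nu_j=\binom ujw_j\frac{(\alpha)_{u-j}}{(\alpha)_u}\le Cj^{-1-a}\Big(\frac u{u-j+1}\Big)^a.$$
The inequality uses $\alpha\ge1-a$. It shows that $\sum_j\nu_j\le C$.

The chain on $\{1,\dots,u\}$ with up-rate $(u-j)(j-a)$ and down-rate $j(u-j+\alpha)$, killed at zero, is reversible for $\nu$. Its generator maps the function $j$ to $-a(u-j)-\alpha j\le-\alpha j$. Pairing with the positive principal eigenvector shows that its smallest Dirichlet eigenvalue is at least $\alpha$. Thus, whenever $g_0=0$,
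$$\alpha\sum_j\nu_jg_j^2\le\sum_j\nu_j\,j(u-j+\alpha)(g_j-g_{j-1})^2 .$$

Apply this with $g_j=f(y^j)-f(y^0)$, take expectations, and sum over the conditioning events. Each partition with $h$ new clusters is counted $h$ times, and each move at most once. Therefore
$$hS_h\le CS_{h-1}+4(n/\alpha)\mathcal D^{(h)}.$$
By (B.2), $\tau_{m,n}\le Cn/m$.

*Lower bound.* The same counting shows that the probabilities $p_h$ of having $h$ new clusters satisfy $hp_h\le Cp_{h-1}$. Hence $p_0\ge e^{-C}$, for any number $N$ of unobserved individuals. The total weight of their assignments is therefore of order $(\alpha)_N$. With $J=\lfloor n/(4m)\rfloor$, this gives
$$\mu_j\asymp\lambda_j\prod_{i=0}^{j-1}\frac{N-i}{N-i-1+\alpha}\asymp j^{-1-a},\qquad j\le J .$$
Take $\phi_j=\max\{0,1-|4j/J-3|\}$. For large $J$,
$$\operatorname{Var}f_\phi\ge\sum_j\mu_j\phi_j^2-\Big(\sum_j\mu_j\phi_j\Big)^2\ge cJ^{-a},\qquad\mathcal E(f_\phi)\le CJ^{-1-a}.$$
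So $\tau_{m,n}\ge cn/m$.

### B.4 Negative discount

Put $t=-a$, $\kappa=s^t$ and $R(x)=\sum_{1\le j\le x}j^{-t}$. We must show that $\tau_{m,n}\asymp\kappa R(s)$. Note that $\max(m,\kappa)=n/s$, and that $s\le n/4$ for large $n$.

*Augmentation.* Let $K$ be the number of new clusters plus an independent Poisson$(\beta/t)$ variable. Give the new clusters distinct colours chosen uniformly from $[K]$. Multiplying the probabilities shows that
$$q_k=\mathbb P(K=k)\propto\frac{(\beta/t)^k}{k!}(\theta_k)_N,\qquad\theta_k=\alpha+tk .$$
It also shows that, given $K=k$, the unobserved individuals follow the urn on the old clusters and $k$ further colours, each of initial weight $t$.

In this subsection, $\mathbb E_k$ and $\mathcal D_k$ denote the expectation and Dirichlet form of that urn chain. Given the partition, the unused colours have expected total weight $\beta$. So, for functions of the partition,
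$$\mathcal D(f)=\sum_kq_k\mathcal D_k(f).\tag{B.3}$$

Put $\sigma_k=1+n/(m+k)$ and
$$r_k=\frac{(k+1)q_{k+1}}{q_k}=\frac\beta t\prod_{i=0}^{N-1}\Big(1+\frac t{\theta_k+i}\Big).$$
Then
$$r_k\asymp\sigma_k^t,\qquad 0\le\log\frac{r_{k-1}}{r_k}\le\sum_{i\ge0}\frac{t^2}{(\theta_{k-1}+i)^2}\le\frac Ck.\tag{B.4}$$
Given $K=k+1$, colour $k+1$ has $j$ members with probability
$$b_k(j)=\frac{\lambda_je_k(j)}{r_k},\qquad e_k(j)=\prod_{i=0}^{j-1}\frac{N-i}{N-i+\theta_k-1},\tag{B.5}$$
where $\lambda_0=\beta/t$. Since $\theta_k-1\asymp m+k$, each factor of $e_k(j)$ is at most $e^{-c/\sigma_k}$.

Apply peeling to the urn at level $k$. Then $y^j$ has the law at level $k+1$, conditioned on the last colour having $j$ members. Counting the moves out of each of the $k+1$ interchangeable colours gives
$$\mathcal D_{k+1}(f)\ge\frac{k+1}{2n}\sum_{j=1}^Nj(N-j+\theta_k)\,b_k(j)\,d_j.\tag{B.6}$$

*Upper bound, large $k$.* Let $k_0=\lfloor\varepsilon\kappa\rfloor$, with $\varepsilon\in(0,1)$ to be chosen. Constants in this part may depend on $\varepsilon$. Put $F_k=\mathbb E_kf$, and center $f$ so that $\sum_{k\ge k_0}q_kF_k=0$. For $k\ge k_0$ we have $\sigma_k\le Cs$, so (B.1) gives
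$$\mathbb E_k(f-F_k)^2\le Cs\,\mathcal D_k(f)\le C\kappa R(s)\mathcal D_k(f).\tag{B.7}$$

Let $\bar b_k(j)=\sum_{i\ge j}b_k(i)$. Then
$$F_{k+1}-F_k=\sum_{j\ge1}\bar b_k(j)\,\mathbb E[f(y^j)-f(y^{j-1})].$$
By Cauchy–Schwarz and (B.6),
$$(k+1)(F_{k+1}-F_k)^2\le2H_k\mathcal D_{k+1}(f),\qquad H_k=\sum_{j=1}^N\frac n{N-j+\theta_k}\,\frac{\bar b_k(j)^2}{j\,b_k(j)}.$$
The geometric decay in (B.5) gives $\bar b_k(j)\le Cr_k^{-1}e_k(j)(\sigma_k+j)^t$. Hence
$$\frac{\bar b_k(j)^2}{j\,b_k(j)}\le C\sigma_k^t\,j^{-t}(1+j/\sigma_k)^{2t}e^{-cj/\sigma_k}\le C\kappa j^{-t}e^{-cj/s}.$$
The factor $n/(N-j+\theta_k)$ is at most $4$ for $j\le n/4$, and at most $n$ otherwise. The terms with $j>n/4$ contribute $O(\kappa)$, because $n/s\ge n^{t/(1+t)}$. Thus $H_k\le C\kappa R(s)$.

Consider the chain on $k\ge k_0$ with up-rate $r_k$ and down-rate $k$, the latter suppressed at $k_0$. It is reversible for $q$, and its drift falls by at least one from each state to the next. Two independent copies that coalesce on meeting therefore have mean distance decaying at rate at least one. So its spectral gap is at least one; to work with finite chains, truncate above and pass to the limit. This gives
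$$\sum_{k\ge k_0}q_kF_k^2\le\sum_{k\ge k_0}(k+1)q_{k+1}(F_{k+1}-F_k)^2\le C\kappa R(s)\mathcal D(f).$$
Together with (B.7) and (B.3), we obtain
$$\sum_{k\ge k_0}q_k\mathbb E_kf^2\le C\kappa R(s)\mathcal D(f).\tag{B.8}$$

*Upper bound, small $k$.* Constants in this part do not depend on $\varepsilon$. Let $k<k_0$ and $1\le j\le s$. Since $\theta_k\le Cn/s$, we have $e_k(j)\ge c$, and so
$$(k+1)q_{k+1}b_k(j)\ge c\,q_kj^{t-1}.\tag{B.9}$$
Cauchy–Schwarz along the peeling path gives
$$\mathbb E_kf^2\le2\,\mathbb Ef(y^j)^2+2R(s)\sum_{i\le s}i^td_i .$$
Average over $j\le s$ with weights proportional to $j^{t-1}$, noting that $\sum_{j\le s}j^{t-1}\asymp\kappa$. Using (B.9), (B.6) and $k+1\le\varepsilon\kappa$, we find
$$q_k\mathbb E_kf^2\le C\varepsilon\,q_{k+1}\mathbb E_{k+1}f^2+CR(s)\,q_{k+1}\mathcal D_{k+1}(f).$$
Choose $\varepsilon$ so that $C\varepsilon\le1/2$, sum over $k<k_0$, and add (B.8). Absorbing the term $\frac12\mathbb Ef^2$ proves $\tau_{m,n}\le C\kappa R(s)$.

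*Lower bound.* Take $s$ large. By (B.4), a mode $k_*$ of $q$ satisfies $k_*\asymp\kappa$, and $\log(q_{k+1}/q_k)$ falls by an amount of order $1/k$ at each step. Thus $q_k\asymp q_{k_*}$ on $I=\{k:|k-k_*|\le\sqrt\kappa\}$. Outside $I$, the probabilities decay geometrically at rate at least $c/\sqrt\kappa$. Hence $q_k\asymp\kappa^{-1/2}$ on $I$.

Let $J=\lceil\delta s\rceil$ and $\phi_j=R(\min(j,J))/R(J)$, and take $f=f_\phi$. By (B.5), $\mu_j=\sum_k(k+1)q_{k+1}b_k(j)\le\lambda_j$. So (A.3) gives $\mathcal E(f)\le C/R(J)$.

By symmetry of the colours,
$$F_{k+1}=(k+1)(1-\eta_k),\qquad\eta_k=\sum_{0\le j<J}b_k(j)(1-\phi_j).$$
For $k\in I$ and $s\ge1/\delta$, (B.4) and (B.5) give $\eta_k,\eta_{k-1}\le C\delta^t$ and $\eta_k\le(1+C/k)\eta_{k-1}$. For a small fixed $\delta$, therefore,
$$F_{k+1}-F_k=1-\eta_k-k(\eta_k-\eta_{k-1})\ge1-C\delta^t\ge\tfrac12\qquad(k\in I).$$
It follows that $\operatorname{Var}f\ge\operatorname{Var}F_K\ge c\kappa$. Since $R(J)\asymp R(s)$, we get $\tau_{m,n}\ge c\kappa R(s)$.

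### B.5 No observed sample

The cases $m=0$ and $m=1$ have the same target law and the same $s$. The former has the larger Dirichlet form, so $\tau_n\le\tau_{1,n}$.

For the lower bounds, exchangeability shows that the mean $\mu_j$ for $m=1$ is $1-j/n$ times the mean for $m=0$. For $a>0$, the test function calculation of Section B.3 is therefore unchanged. For $a<0$, the bound on $\mathcal E(f_\phi)$ is unchanged up to a constant. Counting the cluster of individual 1 alters $f_\phi$ by at most one, so its variance is still at least $c\kappa$.

For $a=0$, the statistic $Y=\sum_kn_k(n_k-1)$ has drift $2(n-1)-2(1+\beta)Y/n$, which gives $\tau_n\ge cn$. This completes the proof of Theorem 2. ∎

## C Proof of Proposition 4

Integration gives $\lambda_j=e^{-j^\xi}$. The measure $\rho$ has total mass $\sum_{j\ge0}e^{-j^\xi}<\infty$, so it is a Lévy measure. The prediction weights satisfy $j/e\le w_{j+1}/w_j\le2j$. An update therefore joins a given cluster with $j$ other members with probability at least $cj/n$.

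For $1\le j\le u/2$, put $\nu_j=\lambda_j\lambda_{u-j}/\lambda_u$. Since $u^\xi-(u-j)^\xi\le\xi j^\xi$, we have $\sum_j\nu_j\le C$. The function $x^\xi+(u-x)^\xi$ has derivative zero at $u/2$ and second derivative at most $-cu^{\xi-2}$. Thus
$$\nu_j/\nu_i\le\exp\{-cu^{\xi-2}(j-i)(u/2-i)\},\qquad i\le j\le u/2 .$$
For $u\le n$, summing the geometric series gives
$$\sum_{1\le i\le j\le u/2}\frac{\nu_j}{i\nu_i}\le\sum_{i\le u/2}\frac1i+\sum_{i\le u/2-1}\frac{Cu^{2-\xi}}{i(u/2-i)}\le Cn^{1-\xi}\log n=:H.\tag{C.1}$$

Subtract a constant so that $f$ vanishes at the one-cluster partition. Let $S_h$ and $\mathcal E^{(h)}$ be the contributions to $\mathbb Ef^2$ and $\mathcal E(f)$ from partitions with $h+1$ clusters. In each such partition, fix a largest cluster and merge it with any one of the other $h$. The result $\Pi'$ has $h$ clusters and a unique largest one, of size $u\ge n/h$.

Conversely, order the largest cluster of $\Pi'$ uniformly, and form $y^j$ by splitting off its first $j$ members. Define $d_j$ as before. The splits of size $j$ have total weight $\pi_n(\Pi')\nu_j$. Cauchy–Schwarz and (C.1) give
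$$hS_h\le\sum_{\Pi'}\pi_n(\Pi')\sum_{j\le u/2}\nu_j\,\mathbb Ef(y^j)^2\le CS_{h-1}+2H\sum_{\Pi'}\pi_n(\Pi')\sum_{i\le u/2}i\nu_id_i .$$

The last double sum adds $\pi_n(\Pi)(f(\Pi)-f(\widetilde\Pi))^2$ over distinct single-individual moves $\Pi\to\widetilde\Pi$ from partitions with $h+1$ clusters. Each move joins a cluster with at least $n/(2h)$ members, so it has update probability at least $c/h$. The sum is therefore at most $Ch\,\mathcal E^{(h)}$.

Since $S_0=0$, (B.2) yields $\operatorname{Var}f\le\mathbb Ef^2\le CH\mathcal E(f)$. ∎
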